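# Limit laws of stochastic gradient processes on singular sets of minima

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the process
$$x_{n+1}-x_n=\gamma_{n+1}(-\nabla V(x_n)+U_{n+1}),$$
where $V:\mathbb R^m\to\mathbb R$ is real analytic, $\gamma_n=A(n+n_0)^{-\mu}$ with $0<\mu<1/2$, and the $U_n$ are subgaussian martingale differences with conditional covariance $2\,\mathrm{Id}$ and vanishing third moments. Let $\Gamma$ be a compact connected isolated set of local minima, with arbitrary singularities, on which $V=0$. For almost every path that approaches $\Gamma$, every limit of the empirical distribution of $(x_n,V(x_n)/\gamma_n)$ is a mixture of finitely many measures, read off from a resolution of singularities. Suppose also that $\mu<2/(m+3-2\rho)$, where $\rho$ is the real log canonical threshold of $V$ along $\Gamma$. Then almost every such path accumulates on all of $\Gamma$, equidistributes for the zero temperature Gibbs measure on the most singular points, and has averages of $V(x_n)/\gamma_n$ converging to $\rho$. Polynomial examples show that neither bound on $\mu$ can be raised in general.

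## 0. Introduction

Let $V:\mathbb R^m\to\mathbb R$ be real analytic, and let
$$x_{n+1}-x_n=\gamma_{n+1}(-\nabla V(x_n)+U_{n+1})\tag{1}$$
be adapted to a filtration $\{\mathcal F_n\}$. Our standing assumptions are:

- (i) $\gamma_n=A(n+n_0)^{-\mu}$, where $A>0$, $n_0\ge0$ and $0<\mu<1/2$.
- (ii) For every unit vector $\Theta$, the first three moments of $\langle U_{n+1},\Theta\rangle$ given $\mathcal F_n$ are $0$, $2$ and $0$.
- (iii) $E(\exp(|U_{n+1}|^2/B)\mid\mathcal F_n)\le2$ for some constant $B$.

The value $2$ in (ii) is a normalization. The noise need not be independent or have a density. For Gaussian noise, (1) is the Langevin algorithm with step and temperature both equal to $\gamma_{n+1}$.

Benaïm and Hirsch (1995), building on Pemantle (1990), proved that a stochastic approximation with a Morse–Smale mean field and nondegenerate noise has only finitely many possible limits, the stable periodic orbits. They list the support and the law of the limit among the basic questions of the subject. Their Remark 2.6 discusses learning algorithms whose error function has nondegenerate critical points.

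The error functions of neural networks usually fail that condition, since their minima form singular analytic sets (Watanabe, 2009). On such a set the mean field gives no further information. Every subcontinuum is chain transitive, and every probability measure is invariant. Thus the general restrictions on limit sets (Benaïm, 1999) and on empirical measures (Benaïm and Schreiber, 2000) say nothing more.

We show that a finite description nevertheless exists. It is governed by a resolution of the singularities of $V$.

Call a nonempty compact connected set $\Gamma$ a *minimum set* if $V$ is constant on $\Gamma$ and strictly larger at all other points of some neighborhood. We fix one, normalize $V=0$ on it, and put
$$\mathcal A=\{d(x_n,\Gamma)\to0\},\qquad \xi_n=\frac1n\sum_{k=1}^n\delta_{(x_k,\,V(x_k)/\gamma_k)}.$$
We write $L(\{x_n\})$ for the set of limit points of the path, and $G_\rho$ for the Gamma law with density proportional to $y^{\rho-1}e^{-y}$.

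*Example 0.1. (A manifold of minima.)* Let $\Gamma$ be a submanifold of codimension $k$ with nondegenerate normal Hessian $H$. Our results give $\xi_n\to\nu\otimes G_{k/2}$ almost surely on $\mathcal A$, where $\nu$ has density proportional to $(\det H)^{-1/2}$ on $\Gamma$.

*Example 0.2. (A circle with two singular points.)* Let $m\ge2$, $5\le k\le l$ and $p=(1,0,\dots,0)$. In coordinates $x=(x^1,\dots,x^m)$ set
$$R=\tfrac14\big((x^1)^2+(x^2)^2-1\big)^2+\sum_{i\ge3}(x^i)^2,\qquad V=R\,|x-p|^{2k-2}|x+p|^{2l-2}.$$
Here $\Gamma$ is a circle. For every $\mu<1/2$, almost every path in $\mathcal A$ spends asymptotically all its time near $\pm p$. If $k<l$ and $\mu<2/(m+3-m/l)$, the path accumulates on the whole circle, yet $\xi_n\to\delta_{-p}\otimes G_{m/2l}$. If $\mu>2/(m+3-m/k)$, it can remain near $p$ forever.

Several earlier results are close to ours.

- For faster decreasing gains, analytic gradient algorithms converge to a point (Tadić, 2015; Benaïm, 2016).
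- Along a smooth manifold of minima, a limiting diffusion is known on bounded intervals of the slow time $\sum\gamma_k^2$ (Katzenberger, 1991; Li, Wang and Arora, 2022).
- Larsson (2026) relates the motion of the Langevin diffusion along a singular zero set to its singularity types.
- Wang and Zhu (2026) determine which components of a singular set of global minima that diffusion occupies under logarithmic cooling.
- Lamberton and Pagès (2002) prove convergence of empirical measures for decreasing steps at a fixed temperature.

Our results concern individual paths of the discrete process, over infinite time, with polynomial cooling.

The main difficulty is the length of time involved. Between steps $n$ and $2n$, the slow time advances by about $\gamma_n^{-\kappa}$, where
$$\kappa=1/\mu-2>0$$
may be arbitrarily large. Summing the usual one-step errors over such an interval gives nothing. We use instead the fact that, in logarithmic coordinates on a resolution, the Gibbs measure is locally comparable to a log-concave measure. Together with the truncation method of Boccardo and Gallouët (1989), this gives a gradient estimate for resolvents that loses only logarithms on every polynomial time scale.

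*Outline of contents.* §1 recalls the facts about resolutions that we need and defines the limit measures. §2 states the results. The geometric and analytic estimates are in §3, and the probabilistic arguments are in §4.

## 1. Resolution of singularities and zero temperature limits

Let $N_1$ be an open neighborhood of $\Gamma$ such that $V>0$ on $N_1\setminus\Gamma$. For small $\gamma>0$ write
$$d\pi_\gamma=e^{-V/\gamma}dx,\qquad\Lambda=\log(1/\gamma).$$

THEOREM 1.1. (Hironaka, 1964; see Bierstone and Milman, 1997.) *After shrinking $N_1$, there is a proper analytic map $\sigma$ from a manifold onto $N_1$ which is a diffeomorphism over $N_1\setminus\Gamma$ and has the following property. Every point of $\sigma^{-1}(\Gamma)$ is the center of coordinates $z$ in which*
$$V\circ\sigma=c\prod_{i\le d}z_i^{2a_i},\qquad|\det D\sigma|=j(z)\prod_{i\le d}|z_i|^{b_i}.\tag{2}$$
*Here $1\le d\le m$, $c>0$, the $a_i\ge1$ and $b_i\ge0$ are integers, and $j$ is positive and analytic.*

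Fix such a resolution and cut it along $\sigma^{-1}(\Gamma)$. That is, replace each point of this set by $2^d$ copies, one for each local component of the complement. The result is a manifold with corners $M$. Its boundary $\partial M$ is compact, and we identify its interior with $N_1\setminus\Gamma$.

A *piece* is an open subset $[0,1)^d\times(-1,1)^{m-d}$ of $M$, in coordinates (2) that extend beyond its closure. Fix finitely many pieces covering $\partial M$. Let $N$ be the component of $\{V<\delta\}$ containing $\Gamma$. We take $\delta<1$ so small that $\overline N$ is a compact subset of $N_1$ and the pieces cover $\overline N\setminus\Gamma$. Since $V\ge0$ near $\overline N$,
$$|\nabla V|^2\le CV\quad\text{on }N.\tag{3}$$

For $q\in\partial M$, use coordinates centered at $q$ to define
$$\rho(q)=\min_{i\le d}\frac{b_i+1}{2a_i},$$
and let $\omega(q)$ be the number of indices attaining the minimum.

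THEOREM 1.2. (See Arnold, Gusein-Zade and Varchenko, 1988, Chapter 7; Watanabe, 2009, Chapter 4.) *Let $P$ be a piece with center $q$. There is a nonzero finite measure $m_P$, carried by the face where the $\omega(q)$ minimizing coordinates vanish, such that*
$$\gamma^{-\rho(q)}\Lambda^{1-\omega(q)}\int_P\chi\,\varphi(V/\gamma)\,d\pi_\gamma\longrightarrow\int\chi\,dm_P\int\varphi\,dG_{\rho(q)}$$
*as $\gamma\to0$, for all $\chi\in C(\overline P)$ and all bounded continuous $\varphi$.*

In particular, every fixed neighborhood of $q$ has mass at least a constant times $\gamma^{\rho(q)}$.

The function $\rho$ takes finitely many values. A sublevel set $\{\rho\le\rho_0\}$ meets a closed piece in a union of faces $\{z_i=0\}$, and each such face contains the center. Hence:

(∗) *A connected component of $\{\rho\le\rho_0\}$ contains the center of every piece whose closure it meets.*

A *well* is a component $W$ of a set $\{\rho\le\rho_W\}$ on which $\rho\equiv\rho_W$. By (∗) there are finitely many wells. They are compact and pairwise disjoint.

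Let $O$ be a neighborhood of a well $W$ whose compact closure contains no point outside $W$ with $\rho\le\rho_W$. By Theorem 1.2 and a partition of unity, the normalized restriction of $\pi_\gamma$ to $O$ concentrates on $W$. Its image under $x\mapsto(x,V(x)/\gamma)$ converges to
$$\nu_W\otimes G_{\rho_W},$$
where $\nu_W$ is a probability measure on $\Gamma$ that does not depend on $O$.

In the same way, the normalized restriction of $\pi_\gamma$ to $N$ gives a limit $\nu_\Gamma\otimes G_{\rho_\Gamma}$, where $\rho_\Gamma=\min\rho$. The rational number $\rho_\Gamma\in(0,m/2]$ is the *real log canonical threshold*. It is characterized by
$$\mathrm{vol}\{x\in N:V(x)<t\}=t^{\rho_\Gamma+o(1)}.$$
The measure $\nu_\Gamma$ is carried by the images of the points where $\rho$ is minimal and, among these, $\omega$ is maximal. We call them the most singular points of $\Gamma$.

In Example 0.1, one blow-up suffices and $\partial M$ is the unit normal bundle. Each of its components is a well, with exponent $k/2$ and measure $\nu$ (compare Hwang, 1980).

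In Example 0.2, blow up $\pm p$ and then the circle. The faces over $p$, over $-p$ and over the circle have ratios $m/2k$, $m/2l$ and $(m-1)/2$. Each face of the last kind meets faces of the other two kinds. So all wells lie over $\pm p$, and their measures are $\delta_p\otimes G_{m/2k}$ and $\delta_{-p}\otimes G_{m/2l}$.

## 2. Main results

THEOREM 2.1. *Let $\Gamma$ be a minimum set of an analytic function $V$, and assume* (i)–(iii). *Then almost surely on $\mathcal A$, the sequence $\{\xi_n\}$ is tight and each of its limit points has the form*
$$\sum_Wp_W\,\nu_W\otimes G_{\rho_W},\qquad p_W\ge0,\quad\sum_Wp_W=1,$$
*where $W$ runs over the finitely many wells.*

The range $0<\mu<1/2$ does not depend on $V$ or on the dimension.

COROLLARY 2.2. *Under the same assumptions, suppose that all wells give the same measure, as they do when there is only one well. Then $\xi_n\to\nu_\Gamma\otimes G_{\rho_\Gamma}$ almost surely on $\mathcal A$.*

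For slower gains the path has time to compare the wells.

THEOREM 2.3. *Assume in addition to the hypotheses of Theorem 2.1 that*
$$\mu<\frac2{m+3-2\rho_\Gamma}.\tag{4}$$
*Then almost surely on $\mathcal A$:*

- (a) $L(\{x_n\})=\Gamma$.
- (b) $\xi_n\to\nu_\Gamma\otimes G_{\rho_\Gamma}$.
- (c) $\dfrac1n\displaystyle\sum_{k=1}^n\frac{V(x_k)}{\gamma_k}\to\rho_\Gamma$.

Lau et al. (2023) estimate the threshold, which they call the local learning coefficient, by averaging the loss along a Langevin chain. Part (c) proves strong consistency of an estimator of this kind, for fixed $V$ and exact gradients.

THEOREM 2.4. *Let $V$ be as in Example 0.2, let the $U_n$ be independent centered Gaussian vectors with covariance $2\,\mathrm{Id}$, and assume* (i) *with*
$$\frac2{m+3-m/k}<\mu<\frac12.$$
*Then with positive probability $\mathcal A$ occurs, $L(\{x_n\})\ne\Gamma$, and $\xi_n\to\delta_p\otimes G_{m/2k}$.*

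When $l=k$ we have $2\rho_\Gamma=m/k$ and $\nu_\Gamma=\frac12(\delta_p+\delta_{-p})$. So the bound (4) cannot be raised for these polynomials. When $l>k$, the path selects the less singular point.

Theorems 2.1 and 2.3 rest on a variational principle. For $s>0$, consider functions $f=f_\gamma\in C_c^\infty(N)$ with
$$\int f^2d\pi_\gamma=1,\qquad\int|\nabla f|^2d\pi_\gamma\le\gamma^s.\tag{5}$$
Let $\mathcal M_s$ be the set of weak limits, along sequences $\gamma\to0$, of the images of $f^2\pi_\gamma$ under $x\mapsto(x,y)=(x,V(x)/\gamma)$.

THEOREM 2.5. *Assume the hypotheses of Theorem 2.1, and let $0<s<\kappa$. Then almost surely on $\mathcal A$:*

- (a) $\limsup_n\int y^2\,d\xi_n<\infty$.
- (b) *Every limit point of $\{\xi_n\}$ lies in the closed convex hull of $\mathcal M_s$.*

*Remark 2.6.* A minimum set is an attractor. So $\mathcal A$ has positive probability whenever the basin of $\Gamma$ is attainable, for instance under Gaussian noise (Benaïm, 1999, §7). Suppose instead that the process and the noise are bounded, and that the critical set consists of finitely many minimum sets and nondegenerate points. Then almost every path approaches some minimum set (Benaïm and Hirsch, 1995, §1).

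*Remark 2.7.* The bound $1/2$ cannot be raised. Take $V=R$, Gaussian noise and $1/2<\mu\le1$. The polar angle $\theta$ satisfies $\nabla V\cdot\nabla\theta=0$. Near the circle its increments are therefore $\gamma_{n+1}\nabla\theta\cdot U_{n+1}+O(\gamma_{n+1}^2(1+|U_{n+1}|^2))$. So $x_n$ converges to a point almost surely on $\mathcal A$, whereas every $\nu_W$ is uniform on the circle.

*Remark 2.8.* We do not prove that the weights $p_W$ converge when (4) fails. We also do not treat anisotropic or skewed noise. In particular, the results do not apply to urn processes, whose gain is of order $1/n$.

## 3. Geometric estimates near a minimum set

Throughout, $\gamma$ is small, $\pi=\pi_\gamma$ and $\mathcal E(f)=\int|\nabla f|^2d\pi$. Constants $C$ do not depend on $\gamma$.

### Functional inequalities

LEMMA 3.1. *Let $P$ be a piece. Let $Z$ be an interval that contains $(0,\gamma)$ or is contained in $(\gamma,\infty)$, and put $P_Z=P\cap\{V\in Z\}$. Then for every Lipschitz function $F$,*
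$$\inf_c\int_{P_Z}(F-c)^2d\pi\le C\Lambda^2\int_{P_Z}|\nabla F|^2d\pi.$$

*Proof.* Use the coordinates $t_i=\log z_i$ for $i\le d$ and $t_i=z_i$ for $i>d$. The map $t\mapsto x$ has bounded derivative. The set $P_Z$ is convex, because $\log V$ is affine in $t$. Up to a factor bounded above and below, $\pi$ has the log-concave density
$$\exp\Big(\sum_{i\le d}(b_i+1)t_i-c\gamma^{-1}e^{2\sum_{i\le d}a_it_i}\Big).$$

After normalization, this density has second moment $O(\Lambda^2)$. Indeed, if $Z\subset(\gamma,\infty)$, then $|t|\le C\Lambda$ on $P_Z$. Otherwise the total mass is at least $\gamma^C$, while the mass of $\{|t|>\tau\}$ is at most $Ce^{-\tau/C}$.

The Poincaré constant of a log-concave probability measure is at most a universal multiple of its second moment (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999). This proves the lemma. □

LEMMA 3.2. *For $f\in C_c^\infty(N)$,*
$$\int(V/\gamma)^2f^2d\pi\le C\int f^2d\pi+C\mathcal E(f).$$

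*Proof.* Let $F=\chi f$, where $\chi$ belongs to a smooth partition of unity subordinate to the pieces. Fix $z_2,\dots,z_m$, and let primes denote derivatives in $t=\log z_1$. Put $y=V/\gamma$ and $w=e^{(b_1+1)t-y}$, so that $y'=2a_1y$. The identity $\int(yF^2w)'dt=0$ reads
$$2a_1\int y^2F^2w=(2a_1+b_1+1)\int yF^2w+2\int yFF'w.$$
By Cauchy–Schwarz, $\int y^2F^2w\le C\int(F^2+F'^2)w$. Also $|F'|\le C(|f|+|\nabla f|)$. Integrate over the other variables and sum over the pieces. □

Put
$$s_0=\max\{0,\tfrac{m-1}2-\rho_\Gamma\}.$$
Under (i), condition (4) says that $\kappa>s_0$.

LEMMA 3.3. *Let $p\in\Gamma$ and $f\in C_c^\infty(N)$. Let $c$ be the Lebesgue mean of $f$ on the ball $B(p,2\sqrt\gamma)$. Then*
$$\int_N(f-c)^2d\pi\le\Lambda^C\gamma^{-s_0}\mathcal E(f).$$

*Proof.* Let $X=\{x\in N:V(x)\le\gamma\}$. We first check that any point of $X$ is joined to $p$ by a path in $X$ of bounded length. In a piece, the segment from a point to the center has bounded length, and $V$ does not increase along it. Moreover, the connected set $\Gamma$ is covered by finitely many compact sets $\sigma(\overline P\cap\partial M)$, and within each of these any two points are joined by two such segments.

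Consequently, each $x\in X$ is joined to $p$ by a chain of at most $C\gamma^{-1/2}$ points of $X$, with consecutive distances at most $\sqrt\gamma$. Choose a shortest chain. Its nonconsecutive points are more than $\sqrt\gamma$ apart, so the balls $B_j$ of radius $2\sqrt\gamma$ around its points have bounded overlap. By (3), $V\le C\gamma$ on these balls.

The squared difference of the means of $f$ on $B_j$ and $B_{j+1}$ is at most $C\gamma^{1-m/2}\int_{B_j\cup B_{j+1}}|\nabla f|^2d\pi$. Summing along the chain and using Cauchy–Schwarz gives
$$\big(\operatorname{mean}_{B(x,2\sqrt\gamma)}f-c\big)^2\le C\gamma^{-(m-1)/2}\mathcal E(f).$$
Now cover $X$ by such balls with bounded overlap. Their total volume is at most $C\gamma^{\rho_\Gamma}\Lambda^m$, by Theorem 1.2. The Poincaré inequality on each ball gives
$$\int_X(f-c)^2d\pi\le\Lambda^C\gamma^{-s_0}\mathcal E(f).$$

Finally, let $c_P$ be the $\pi$-mean of $f$ on a piece $P$. By Theorem 1.2, $\pi(P)\le C\pi(P\cap X)$. Hence
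$$(c_P-c)^2\pi(P)\le C\int_P(f-c_P)^2d\pi+C\int_X(f-c)^2d\pi.$$
Apply Lemma 3.1 and sum over the pieces. □

LEMMA 3.4. *For $s>0$, every element of $\mathcal M_s$ is a convex combination of the measures $\nu_W\otimes G_{\rho_W}$. For $s>s_0$, the only element is $\nu_\Gamma\otimes G_{\rho_\Gamma}$.*

*Proof.* Let $f$ satisfy (5). If $s>s_0$, Lemma 3.3 shows that $f^2\pi-\pi|_N/\pi(N)\to0$ in total variation. This proves the second assertion.

For the first, let $c_P$ be as above and let $\rho_P$ be the value of $\rho$ at the center of $P$. We have
$$\int_P(f-c_P)^2d\pi\le C\Lambda^2\gamma^s,\qquad c_P^2\le C\gamma^{-\rho_P},\qquad\pi(P)\le C\gamma^{\rho_P}\Lambda^m.$$

Let $X$ be a component of $\{\rho\le\rho_0\}$. Any two pieces meeting $X$ are linked by a chain of pieces whose successive overlaps meet $X$. These overlaps have mass at least $\gamma^{\rho_0}/C$. Therefore
$$(c_P-c_{P'})^2\le C\Lambda^2\gamma^{s-\rho_0}\tag{6}$$
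for all pieces $P,P'$ that meet $X$.

Given a piece $P$, take $\rho_0=\rho_P$ and let $X$ be the component containing its center. There are two cases.

If $X$ is not a well, it meets a piece $P'$ with $\rho_{P'}<\rho_0$. Then (6) gives $c_P^2\pi(P)\to0$, so $\int_Pf^2d\pi\to0$.

If $X=W$ is a well, let $O_W$ be the union of the pieces meeting $W$. By (∗), all of them are centered in $W$, and $\overline{O_W}$ contains no other point with $\rho\le\rho_W$. By (6), there is a constant $c_W$ with $\int_{O_W}(f-c_W)^2d\pi\to0$. In particular $c_W^2\pi(O_W)$ is bounded.

Since $\pi|_{O_W}$ concentrates on $W$, we may replace the $O_W$ by disjoint smaller neighborhoods $O'_W$ of the wells. Then $f^2\pi-\sum_Wc_W^2\pi|_{O'_W}\to0$ in total variation. □

### Windows and resolvents

Fix $K_0>0$ and $0<\eta<\min(1,\kappa)/10$, and put $r=\sqrt\gamma/\Lambda$. A *window* consists of:

- a level $\ell$, equal to $0$ or lying in $[2K_0\gamma\Lambda,\delta/2]$;
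- an open set $\Omega\subset\{x\in N:|V(x)-\ell|<K_0\gamma\Lambda\}$;
- a Borel set $D$ on which $|\nabla V|\le\sqrt\gamma\,\Lambda$, and whose $10mr$-neighborhood lies in $\Omega$;
- a rate $\lambda\in[\gamma^{\kappa-2\eta},\gamma^{-1}]$.

All estimates below are uniform over windows. Constants may depend on $K_0$ and $\eta$. Put
$$\lambda'=\Lambda^2\lambda,\qquad J=[\gamma^{-1},(1+\gamma^\eta)\gamma^{-1}],\qquad\mathcal L_\beta=\Delta-\beta\nabla V\cdot\nabla.$$
Note that $r^2\lambda'\le1$.

The operator $\mathcal L_\beta$ is symmetric for $d\pi^\beta=e^{-\beta(V-\ell)}dx$. For the rest of this section we multiply $\pi$ by a constant so that $\pi=\pi^{1/\gamma}$. On $\Omega$ its density lies between $\gamma^{K_0}$ and $\gamma^{-K_0}$, and $d\pi^\beta/d\pi=1+o(1)$ for $\beta\in J$. Define a norm on functions by
$$\|g\|=\sup\Big\{\int|g|f^2d\pi:\ f\in C_c^\infty(\Omega),\ \int f^2d\pi+\frac{\mathcal E(f)}{\lambda'}\le1\Big\}.$$
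It is monotone in $|g|$, and $\|1\|\le1$.

Let $\psi_i(x)=\psi(x/r-i)$, $i\in\mathbb Z^m$, be a smooth nonnegative partition of unity, with $\psi_i$ supported in the cube $Q_i$ of center $ri$ and side $2r$. We keep only the indices for which $Q_i$ meets $D$. Thus $\sum\psi_i=1$ on $D$, and the concentric cubes $7Q_i$ lie in $\Omega$.

Within distance $O(r)$ of a point where $|\nabla V|\le\sqrt\gamma\Lambda$, the function $V$ varies by $O(\gamma)$. In the variable $x/r$, the operator $r^2\mathcal L_\beta$ has uniformly smooth coefficients there. So the interior elliptic estimates (Gilbarg and Trudinger, 1983) hold uniformly at scale $r$.

Let $\mathcal C$ be the cone of functions $g=\sum g_i\psi_i$ with $g_i\ge0$. Testing the norm on a bump function equal to $1$ on $Q_i$ gives
$$g_i\le\frac{C\|g\|}{r^2\lambda'}.\tag{7}$$

Let $g\in\mathcal C$, and let $w:\mathbb R^m\to[0,1]$ have Lipschitz constant at most $1/r$. Denote by $u_\beta[g,w]$ the weak solution of
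$$(\lambda-\mathcal L_\beta)u=\lambda g\ \text{ in }\Omega,\qquad u-w\in H_0^1(\Omega).\tag{8}$$
For $\beta\in J$ it is nonnegative, bounded and smooth in $\Omega$, and $u_\beta[0,w]\le1$.

LEMMA 3.5. *For $\beta\in J$ and $g\in\mathcal C$, we have $u_\beta[g,0]\le(1+o(1))\|g\|$ on $\Omega$.*

*Proof.* Integrals are taken against $\pi^\beta$. After dividing $g$ by $(1+o(1))\|g\|$, we may assume $\|g\|\le1$ and
$$\int gf^2\le\int f^2+\frac1{\lambda'}\int|\nabla f|^2\qquad(f\in H_0^1(\Omega)).$$
Let $u=u_\beta[g,0]$, $f=e^{\Lambda^2u}-1$ and $\epsilon=\Lambda^{-1/2}$. Testing (8) with $f^2+2f=e^{2\Lambda^2u}-1$ gives
$$\frac2{\lambda'}\int|\nabla f|^2+\int uf^2\le\int g(f^2+2f)\le(1+\epsilon)\int gf^2+\frac1\epsilon\int g.$$
With (7), this yields $\int(u-1-\epsilon)f^2\le\gamma^{-C}$. Comparing the sizes of $f^2$ on $\{u\le1+\epsilon\}$ and on $\{u\ge1+2\epsilon\}$, we obtain
$$\int(u-1-2\epsilon)^+\le\gamma^{-C}e^{-2\epsilon\Lambda^2}.$$
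The right side is smaller than every power of $\gamma$.

We have $\mathcal L_\beta u\ge-\lambda g$, and $r^2\lambda g\le C\Lambda^{-2}$ by (7). The local maximum principle (Gilbarg and Trudinger, 1983, Theorem 9.20) therefore gives $u\le1+3\epsilon$ on each $Q_i$, hence on the support of $g$. Testing (8) with $(u-1-3\epsilon)^+$ extends this bound to $\Omega$. □

The next lemma is the key estimate. An energy argument alone would give $\sqrt\lambda$ in place of $\lambda$, which is not enough on long time scales.

LEMMA 3.6. *Let $\beta\in J$, $\|g\|\le1$ and $u=u_\beta[g,w]$. Then $\big\||\nabla u|\big\|\le\Lambda^C\lambda$.*

*Proof.* By Lemma 3.5, $0\le u\le3$. Take $f$ as in the definition of the norm. Integrals may be taken against $\pi$ or $\pi^\beta$, at the cost of a constant.

Testing (8) with $f^2u$ gives $\int f^2|\nabla u|^2\le C\lambda'$. Next test with $f^2T(u)$, where $T(u)=\min((u-a)^+,t)$. For all real $a$ and all $t>0$ we get
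$$\int_{\{a\le u\le a+t\}}f^2|\nabla u|^2\le t\lambda\int f^2g+2t\int|f||\nabla f||\nabla u|\le Ct\lambda'.\tag{9}$$

The set $\Omega\setminus\Gamma$ is covered by the finitely many sets $P_Z$ with $Z=(\ell-K_0\gamma\Lambda,\ell+K_0\gamma\Lambda)$. Fix one of them, and let $a$ be a median of $u$ on $P_Z\cap\Omega$. The function $F=fT(u)$, extended by zero, vanishes on at least half of the mass of $P_Z$. For $t\le3$, Lemma 3.1 and (9) give
$$t^2\int_{P_Z\cap\{u>a+t\}}f^2\le\int_{P_Z}F^2\le C\Lambda^2\mathcal E(F)\le C\Lambda^2t\lambda'.$$
Combining this with (9) by Cauchy–Schwarz,
$$\int_{P_Z\cap\{t<u-a\le2t\}}f^2|\nabla u|\le C\Big(\frac{\Lambda^2\lambda'}t\Big)^{1/2}(t\lambda')^{1/2}=C\Lambda\lambda'.$$
The same argument applies with $a-u$ in place of $u-a$.

Put $t_0=\min(1,\lambda')$. By (9), the set $\{|u-a|\le t_0\}$ contributes at most $C(t_0\lambda')^{1/2}\le C\lambda'$. There are $O(\Lambda)$ dyadic values of $t$ between $t_0$ and $3$. Summing over them and over the pieces proves the lemma. □

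### Absorbing the errors

For a family $u=(u_\beta)_{\beta\in J}$, define the seminorms
$$S_i(u_\beta)=\max_{1\le j\le4}r^{j-1}\sup_{2Q_i}|D^ju_\beta|,$$
$$\varepsilon_i(u)=\frac1\lambda\sup_{\beta\in J}\Big(\gamma^{1/3}S_i(u_\beta)+\Lambda\gamma^{\kappa-1}\sup_{2Q_i}|\partial_\beta u_\beta|\Big),$$
and put $\varepsilon(u)=\sum\varepsilon_i(u)\psi_i\in\mathcal C$. The first term will bound the discretization error. The second will bound the effect of the changing gain.

PROPOSITION 3.7. *Let $g\in\mathcal C$ with $\|g\|\le1$, and let $w$ be as in (8). There is $e\in\mathcal C$ such that*
$$\|e\|\le2\gamma^{\eta/2}\qquad\text{and}\qquad\varepsilon(u[g+e,w])\le e.$$

*Proof.**Step 1. For each $\beta\in J$, the function $u=u_\beta[g,w]$ satisfies $\|\sum S_i(u)\psi_i\|\le\Lambda^C\lambda$.*

Let $H=|\nabla u|+r\lambda(1+g)$, and let $H_i$ be its Lebesgue mean on $6Q_i$. Apply the interior estimates on $3Q_i$ to $u$ minus its mean there. Since the rescaled derivatives of $g$ are bounded by its nearby coefficients, this gives $S_i(u)\le CH_i$. The interior estimates and (7) also give $H\le C/r$ on $6Q_i$.

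For $x\in6Q_i$, with means taken over that cube,
$$\operatorname{mean}f^2\le2f(x)^2+2\operatorname{mean}(f-f(x))^2.$$
Multiply by $H(x)$, integrate, and use the Poincaré inequality on the cube. We obtain
$$H_i\int_{6Q_i}f^2d\pi\le C\int_{6Q_i}Hf^2d\pi+Cr\int_{6Q_i}|\nabla f|^2d\pi.$$
The cubes have bounded overlap, so $\|\sum H_i\psi_i\|\le C\|H\|+Cr\lambda'$. Now use Lemma 3.6.

*Step 2. $\|\varepsilon(u[g,w])\|\le\gamma^{\eta/2}$.*

For complex $\beta$ with $|\beta-\gamma^{-1}|\le\gamma^{-1}\Lambda^{-2}$, we still have $d\pi^\beta/d\pi=1+o(1)$ on $\Omega$. By the Lax–Milgram theorem, (8) has a solution that is holomorphic in $\beta$, with $H^1$ norm at most $\gamma^{-C}$. By interior estimates, each function
$$v(\beta)=\partial_x^\alpha u_\beta(x),\qquad x\in2Q_i,\quad|\alpha|\le4,$$
is holomorphic and bounded by $\gamma^{-C}$ on this disc.

The ratio of $|J|$ to the radius of the disc is $\gamma^\eta\Lambda^2$. So for a sufficiently large fixed $k_0$, the Taylor polynomial of $v$ of degree $k_0$ approximates $v$ on $J$ to within $\gamma^{\kappa+1}$, and its derivative approximates $v'$ to within $\gamma^{\kappa+1}/|J|$. Let $\beta^0,\dots,\beta^{k_0}$ be equally spaced in $J$. Equivalence of norms on polynomials of degree $k_0$ gives
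$$\sup_J|v|+|J|\sup_J|v'|\le C\sum_{j=0}^{k_0}|v(\beta^j)|+\gamma^\kappa.$$

Applying Step 1 at these finitely many points yields $\|\sum_i\sup_\beta S_i(u_\beta)\psi_i\|\le\Lambda^C\lambda$. The case $\alpha=0$ gives $|\partial_\beta u_\beta|\le C\gamma^{1-\eta}$. Hence
$$\|\varepsilon(u)\|\le\Lambda^C\gamma^{1/3}+C\Lambda\gamma^{\kappa-\eta}/\lambda\le\gamma^{\eta/2}.$$

*Step 3. Iteration.* Put $e^1=\varepsilon(u[g,w])$ and $e^{j+1}=\varepsilon(u[e^j,0])$. By Step 2 and homogeneity, $\|e^j\|\le\gamma^{j\eta/2}$. By (7), the series $e=\sum_je^j$ converges in the finite dimensional cone $\mathcal C$. We have
$$u[g+e,w]=u[g,w]+\sum_ju[e^j,0].$$
Since each $\varepsilon_i$ is a seminorm, $\varepsilon(u[g+e,w])\le e$. □

## 4. Proofs of main theorems

Write $\Lambda_k=\log(1/\gamma_k)$, and call step $k$ *regular* if $|U_k|\le\Lambda_k$. By (iii), the conditional probability of an irregular step is smaller than every power of $\gamma_k$. So almost surely all late steps are regular.

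### An occupation estimate

Fix a large $n$ and a window for $\gamma=\gamma_n$. Put $\beta_k=1/\gamma_{k+1}$. Since $n\asymp\gamma^{-2-\kappa}$, we have
$$\beta_k,\ \beta_{k+1}\in J,\qquad\beta_{k+1}-\beta_k\le C\gamma^{\kappa+1}\tag{10}$$
whenever $n\le k\le n+2\Lambda\gamma^{-2}\lambda^{-1}$. Let $\tau$ be the first $k\ge n$ such that $x_k\notin D$, or such that $k>n$ and step $k$ is irregular.

LEMMA 4.1. *Let $g$, $w$ and $e$ be as in Proposition 3.7, and put $u_k=u_{\beta_k}[g+e,w]$.*

(a) *For $k$ in the above range, on the event $\{x_k\in D\}$,*
$$E\big(u_{k+1}(x_{k+1})\mathbf 1_{\{k+1\text{ regular}\}}\mid\mathcal F_k\big)\le u_k(x_k)+\gamma_{k+1}^2\lambda\,(u_k-g)(x_k).$$

(b) *For every integer $T\le2\Lambda\gamma^{-2}\lambda^{-1}$,*
$$E\Big(\sum_{n\le k<\min(\tau,n+T)}g(x_k)\ \Big|\ \mathcal F_n\Big)\le(1+o(1))\big(\|g\|+2\gamma^{\eta/2}\big)\big(T+\gamma^{-2}\lambda^{-1}\big).$$

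*Proof.* Suppose $x_k\in D\cap Q_i$. A regular step has length $O(\gamma\Lambda)$, so it ends in $2Q_i$. Expand $u_k$ to third order at $x_k$, with a fourth order remainder. Restricting to regular steps changes the moments by less than any power of $\gamma$, and it only decreases the constant term.

By (ii), the principal term is $\gamma_{k+1}^2\mathcal L_{\beta_k}u_k(x_k)$. Because the third moments of the noise vanish, the remaining terms are bounded by
$$C\Big(\frac{\gamma^2|\nabla V|^2}r+\frac{\gamma^3|\nabla V|}{r^2}+\frac{\gamma^4}{r^3}\Big)S_i(u_k)\le C\gamma^{5/2}\Lambda^3S_i(u_k).$$
By (10), replacing $u_k$ by $u_{k+1}$ costs at most $C\gamma^{\kappa+1}\sup_{\beta\in J}\sup_{2Q_i}|\partial_\beta u_\beta|$.

The total error is therefore at most $\gamma_{k+1}^2\lambda\,\varepsilon_i(u)$. Averaging over $i$ with weights $\psi_i(x_k)$ bounds it by $\gamma_{k+1}^2\lambda e(x_k)$. Since $\mathcal L_{\beta_k}u_k=\lambda(u_k-g-e)$, this proves (a).

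For (b), take $w=0$ and sum (a) up to $\min(\tau,n+T)$. Use the bound $0\le u_k\le(1+o(1))\|g+e\|$ from Lemma 3.5. □

### Descent to the lowest window

LEMMA 4.2. *There is a constant $K'$ with the following properties.*

(a) *Almost surely on $\mathcal A$, we have $V(x_n)\le K'\gamma_n\Lambda_n$ for all large $n$.*

(b) *Suppose $x_n\in N$ and $V(x_n)\le\gamma_n$. With conditional probability $1-o(1)$ as $n\to\infty$, all later steps are regular, and $x_k\in N$ and $V(x_k)\le K'\gamma_k\Lambda_k$ for every $k\ge n$.*

*Proof.* Put $h_n=K\gamma_n\Lambda_n$, where $K\ge4(m+6)$ is a large constant. We choose $K$ so that a regular step from $x_n\in N$ changes $V$ by at most $h_n$. One more condition on $K$ appears in Step 2.

Suppose $x_n\in N$ and $\ell=V(x_n)\in[4h,\delta/2]$, where $h=h_n$. With $\gamma=\gamma_n$, set
$$\lambda=\gamma^{\eta-1}\ell,\qquad T=\lceil\gamma^{-2}\lambda^{-1}\rceil.$$
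A *trial* runs from time $n$ until $|V(x_k)-\ell|>h$, or until $2T$ steps have passed. It *fails* if all its steps are regular and it does not end with $V<\ell-h$. We first prove that
$$P(\text{failure}\mid\mathcal F_n)\le\gamma^{\eta/3}.\tag{11}$$

*Step 1. Small gradients.* Define
$$\begin{aligned}
X&=\{x\in N:\ \ell+h/4\le V\le\ell+h,\ |\nabla V|\le\sqrt\gamma\Lambda\},\\
\Omega&=\{x\in N:\ |V-\ell|<2h,\ d(x,X)>r\},\\
D&=\{x\in N:\ |V-\ell|\le h,\ |\nabla V|\le\sqrt\gamma\Lambda,\ d(x,X)\ge20mr\}.
\end{aligned}$$
Then $(\ell,\Omega,D,\lambda)$ is a window with $K_0=2K$. If $|\nabla V(x_n)|>\sqrt\gamma\Lambda$, go directly to Step 2. Otherwise $x_n\in D$.

On $\Omega$ we have $V\ge\ell/2$. Lemma 3.2 therefore gives
$$\|1\|\le C\lambda'(\gamma/\ell)^2\le\Lambda^2\gamma^\eta.$$
By Lemma 4.1(b) with $g=\sum\psi_i$, the probability that $\tau\ge n+T$ is at most $C\gamma^{\eta/2}$.

Next let $w=\min(1,(2-d(x,X)/r)^+)$ and $v=u_\beta[0,w]$, with $\beta\in J$. Extended by $1$ where $d(x,X)\le r$, the function $v$ is the equilibrium potential of that set. It is thus a supersolution for $\lambda-\mathcal L_\beta$ on $N\cap\{|V-\ell|<2h\}$. By the weak Harnack inequality (Gilbarg and Trudinger, 1983, Theorem 8.18),
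$$v(x)\ge1/C\quad\text{whenever }d(x,X)<20mr.$$

On the other hand, $v$ minimizes energy, so
$$\lambda\int v^2d\pi^\beta\le\int(|\nabla w|^2+\lambda w^2)\,d\pi^\beta\le Cr^{-2}\gamma^{K/4}.$$
The density of $\pi^\beta$ is comparable to $1$ near $x_n$. The interior estimates give
$$v(x_n)^2\le Cr^{-m-2}\lambda^{-1}\gamma^{K/4}\le\gamma^2.$$

Apply Lemma 4.1(a) with $g=0$ and this $w$. We have $u_n(x_n)\le C\gamma^{\eta/2}$, and $(1+\gamma^2\lambda)^T$ is bounded. So the probability that the path leaves $D$ within $T$ regular steps, at a point with $d(x,X)<20mr$, is at most $C\gamma^{\eta/2}$.

On $D$ we have $V<\ell+h/4$, and a regular step from $D$ changes $V$ by $o(h)$. Hence every other regular exit either ends the trial with $V<\ell-h$, or reaches a point with $V\le\ell+h/3$ and $|\nabla V|>\sqrt\gamma\Lambda$.

*Step 2. Large gradients.* Suppose the path is at such a point at time $k$. Put $a=|\nabla V(x_k)|$ and $T'=\lceil4h/(\gamma a^2)\rceil$. Then
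$$T'\le T,\qquad4h\le T'\gamma a^2\le5h,\qquad h/a^2=o(1).$$
The maximal inequality for subgaussian martingales shows that, with conditional probability at least $1-\gamma$,
$$\max_{j\le T'}\Big|\sum_{i=k+1}^{k+j}\gamma_iU_i\Big|\le C_1\gamma\sqrt{T'\Lambda}\le C_1\sqrt{5/K}\ \frac ha.$$
Here $C_1$ depends only on $m$ and $B$. Choose $K$ so that $C_1\sqrt{5/K}\le1/10$.

On this event, induction gives $|x_{k+j}-x_k|\le7h/a$ for $j\le T'$, because the gradient changes by $o(a)$ within that distance. Taylor's formula then yields
$$|V(x_{k+j})-V(x_k)+j\gamma a^2|\le h/5\qquad(j\le T').$$
So $V$ falls below $\ell-h$ before it can exceed $\ell+h$. This proves (11).

*Step 3. Successive trials.* Put $Y_k=V(x_k)/h_k$. During a trial, the change in $h_k$ affects $Y$ by at most $C(\ell/h)T/n\le C\gamma^{\kappa-\eta}=o(1)$. Thus, during a trial with regular steps, $Y$ rises by at most $3$. If the trial does not fail, $Y$ has fallen by at least $1/2$ at its end.

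Starting at a large time $n$ with $x_n\in N$ and $Y_n\ge4$, perform trials in succession. Stop when a trial ends with $Y<4$, or as soon as a step is irregular or $V>\delta/2$. Put $H=\gamma_n^{-\eta/12}$, and consider $H^Y$ at the ends of the trials, setting it to zero after a stop of the last two kinds.

By (11), each trial multiplies the conditional expectation of this quantity by at most
$$H^{-1/2}+\gamma_n^{\eta/3}H^3\le\tfrac12.$$
Hence the sequence of trials terminates almost surely. Moreover, if $Y_n\le6$, the probability that $Y$ exceeds $K_1+3$ during it, before any irregular step, is at most $H^{6-K_1}$. For a sufficiently large constant $K_1$, this bound is summable in $n$.

It follows that $Y_k<4$ infinitely often, almost surely on $\mathcal A$. A regular step from $Y<4$ ends with $Y\le6$. The Borel–Cantelli lemma now gives (a), and a union bound gives (b), with $K'=K(K_1+3)$. □

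### Proof of Theorem 2.5

Choose $\eta$ with $\kappa-2\eta>s$. For each small $\gamma$, use the window
$$\ell=0,\quad\lambda=\gamma^{\kappa-2\eta},\quad\Omega=N\cap\{V<2K'\gamma\Lambda\},\quad D=N\cap\{V\le K'\gamma\Lambda\}.\tag{12}$$
By (3), this is a window, and $V/\gamma$ varies by $o(1)$ on each $Q_i$.

Divide time into consecutive deterministic blocks $[n_j,n_j+T_j)$. Here $T_j=\lceil\Lambda\gamma^{-2}\lambda^{-1}\rceil$, computed with $\gamma=\gamma_{n_j}$. For large $j$ we have $T_j\le n_j^{1-\eta\mu}$.

For each block choose a deterministic $g^j\in\mathcal C$ with $\|g^j\|\le1$ and $g^j\le C\Lambda^2$. Let $Z_j$ be the corresponding sum in Lemma 4.1(b). Then
$$E(Z_j\mid\mathcal F_{n_j})\le(\|g^j\|+o(1))T_j,\qquad\sum_j\frac{EZ_j^2}{n_j^2}\le C\sum_n\frac{(\log n)^4}{n^{1+\eta\mu}}<\infty.$$
The martingale convergence theorem and Kronecker's lemma give, almost surely,
$$\limsup_j\frac1{n_{j+1}}\sum_{i\le j}Z_i\le\limsup_j\|g^j\|.\tag{13}$$
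By Lemma 4.2(a), almost surely on $\mathcal A$, the sum $Z_j$ runs over its entire block for all large $j$.

For (a), take the coefficients $g_i=c(1+V(ri)/\gamma)^2$. Since $\lambda'\le1$, Lemma 3.2 gives $\|g\|\le1$ for a small constant $c>0$. Now apply (13).

For (b), let $\varphi:\overline N\times[0,\infty]\to[0,1]$ be continuous, and take $g_i=\varphi(ri,V(ri)/\gamma)$. Throughout the block, $g(x)=\varphi(x,V(x)/\gamma_k)+o(1)$ uniformly on $D$. Also $g\le\varphi(x,V/\gamma)+o(1)$ on $\Omega$.

A function $f$ in the definition of the norm either has $\int f^2d\pi\le1/\Lambda$, or satisfies (5) after normalization, because $\Lambda\lambda'\le\gamma^s$. The measures arising from (5) are tight, by Lemma 3.2. Therefore
$$\limsup_j\|g^j\|\le\sup_{\xi\in\mathcal M_s}\int\varphi\,d\xi.$$

Apply (13) to a countable dense family of such $\varphi$. Almost surely on $\mathcal A$, every limit point $\xi_\infty$ of $\{\xi_n\}$ then satisfies $\int\varphi\,d\xi_\infty\le\sup_{\xi\in\mathcal M_s}\int\varphi\,d\xi$ for all continuous $\varphi$. The Hahn–Banach theorem completes the proof. □

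### Proofs of Theorem 2.1 and Corollary 2.2

Choose $0<s<\kappa$ and combine Theorem 2.5 with Lemma 3.4. This proves the theorem.

For the corollary, note that a normalized cutoff function which is constant near $\Gamma$ satisfies (5). Hence $\nu_\Gamma\otimes G_{\rho_\Gamma}$ belongs to $\mathcal M_s$. By Lemma 3.4, it equals the common measure of the wells. □

### Proof of Theorem 2.3

Choose $s_0<s<\kappa$. Part (b) follows from Theorem 2.5(b) and Lemma 3.4. Part (c) follows from (b) and the uniform integrability supplied by Theorem 2.5(a), since $G_\rho$ has mean $\rho$.

For (a), fix $p\in\Gamma$ and $\epsilon>0$. In (12), remove the closed ball of radius $\epsilon$ about $p$ from $\Omega$, and remove $B(p,2\epsilon)$ from $D$. For $f\in C_c^\infty(\Omega)$, the constant $c$ in Lemma 3.3 is now zero. Thus
$$\|1\|\le\Lambda^C\gamma^{\kappa-2\eta-s_0}\to0.$$

The proof of (13) applies to these windows. With $g=\sum\psi_i$, its right side is zero. Its left side equals $1$ for almost every path in $\mathcal A$ that eventually avoids $B(p,2\epsilon)$. Such paths therefore have probability zero. Let $p$ run through a countable dense subset of $\Gamma$, and $\epsilon$ through the positive rationals. □

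### Proof of Theorem 2.4

The hypothesis says that $2k\kappa<(k-1)(m-1)-1$. Since $k\ge5$, we can choose $\alpha$ and $q$ with
$$0<\alpha<k-1,\qquad4<q<1+\alpha(m-1),\qquad q-2>2k\kappa.$$
Let $\theta$ be the polar angle in the first two coordinates, with $\theta(p)=0$. Near $p$, define the $C^2$ function
$$\Phi=(I^+)^{q/2},\qquad I=\theta^2-\alpha R.$$

Fix a small $\epsilon>0$. We estimate the expected increment of $\Phi$ over a regular step from a point $x\in B(p,\epsilon)$ with $V(x)\le K'\gamma\Lambda$. Put $r_0=\gamma^{1/2k}\Lambda$.

Suppose first that $|x-p|\le r_0$. Along the step, $|\nabla V|\le Cr_0^{2k-1}$ and $|D^j\Phi|\le Cr_0^{q-j}$ for $j=1,2$. The expected increment is therefore at most
$$\Lambda^C\gamma^{2+(q-2)/2k}.\tag{14}$$
With $\gamma=\gamma_n$, these bounds are summable, because $q-2>2k\kappa$.

Suppose next that $|x-p|>r_0$. Then $R/|x-p|^2\le CV/|x-p|^{2k}\le C\Lambda^{1-2k}$. Let $o(1)$ denote terms that are small when $\epsilon$ and $\gamma$ are small. Thus $R=o(\theta^2)$ and $|x-p|^2=(1+o(1))\theta^2$. Writing $V=aR$, direct calculation gives
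$$\nabla R\cdot\nabla\theta=0,\qquad|\nabla R|^2=(4+o(1))R,\qquad\Delta R=2(m-1)+o(1),$$
$$\nabla\log a\cdot\nabla(\theta^2)=4(k-1)+o(1),\qquad\nabla\log a\cdot\nabla R=O(R/\theta^2+\sqrt R)=o(1).$$
Consequently
$$\nabla V\cdot\nabla I=V\big(4(k-1-\alpha)+o(1)\big)\ge0,$$
$$\Delta\Phi=q|\theta|^{q-2}\big(q-1-\alpha(m-1)+o(1)\big).$$
In this region $|D^3\Phi|\le C|\theta|^{q-3}$ and $\gamma\Lambda=o(|\theta|)$. So the expected increment is
$$-\gamma_{n+1}\nabla V\cdot\nabla\Phi+\gamma_{n+1}^2\Delta\Phi+o(\gamma^2|\theta|^{q-2}),$$
which is negative.

Since the noise is Gaussian, the event $|x_n-p|\le\gamma_n$ has positive probability for every $n\ge1$. Take $n$ large and condition on this event. Stop the process when it leaves $B(p,\epsilon)$ or violates the bound on $V$, and replace $\Phi$ by zero after an irregular step. Adding the tail sum of (14) to $\Phi$ gives a nonnegative supermartingale whose initial value tends to $0$ as $n\to\infty$.

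At an exit from $B(p,\epsilon)$ at which the bound on $V$ still holds, $\Phi\ge\epsilon^q/C$. The maximal inequality and Lemma 4.2(b) now show that, with positive probability, the path remains in $B(p,\epsilon)$ forever and approaches $\Gamma$.

On this event $L(\{x_n\})\ne\Gamma$, and no limit of $\xi_n$ gives mass to $-p$. By Theorem 2.1 and the description of the wells in §1, $\xi_n\to\delta_p\otimes G_{m/2k}$. □
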